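\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newcommand{\qed}{\hfill$\diamond$\par\medskip}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\opt}{{\rm opt}}
\newcommand{\cl}{{\rm cl}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{On the Parameterized Complexity of the Minimum Cost Homomorphism
Problem for Graphs with Possible Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix an undirected graph $H$ with possible loops. In the minimum cost
homomorphism problem for $H$ we are given a graph $G$ and a cost for
mapping each vertex of $G$ to each vertex of $H$, and we seek a cheapest
homomorphism of $G$ to $H$. We take the costs to be non-negative integers
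and parameterize the problem by a bound $k$ on the total cost.

In this paper, we classify this problem for every undirected graph $H$.
If the bipartite representation of $H$ is the complement of a circular
arc graph, that is, if $H$ is a bi-arc graph, then the problem has a
randomized fixed-parameter algorithm. For every other $H$ it is known to
be NP-complete already when $k=0$. It follows that list $H$-coloring by
deleting $k$ vertices, or $k$ edges, has a randomized fixed-parameter
algorithm for every bi-arc graph $H$. We also show, using an acyclic
3-partite tournament of order 5 with two loops, that the criterion does
not extend to digraphs unless the hitting set problem has such an
algorithm.
\end{abstract}

\section{Introduction}

Gutin and Kim \cite{GK} proposed to study the minimum cost homomorphism
problem MinHOMP($H$) through the bipartite representation $BG(H)$ of the
target $H$. They proved that NP-hardness passes from $BG(H)$ to $H$, and
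they noted that the converse is false. Their counterexample is an edge
with one loop, for which MinHOMP($H$) is essentially the vertex cover
problem. That problem is fixed-parameter tractable when the cost is the
parameter. In this paper, we show that this is an instance of a general
fact: for undirected graphs, the bipartite representation determines the
parameterized complexity of MinHOMP($H$).

Our targets are graphs {\em with possible loops (w.p.l.)}. A {\em
homomorphism} of $G$ to $H$ is a mapping $h:V(G)\to V(H)$ that takes
edges to edges, and $h(v)$ is the {\em color} of $v$. Given costs
$c_x(v)$, $v\in V(G)$, $x\in V(H)$, the cost of $h$ is
$\sum_v c_{h(v)}(v)$. In the problem pMinHOMP($H$), each cost is a
non-negative integer or $\infty$, and we look for a homomorphism of cost
at most a given parameter $k$. The case $k=0$ is the list homomorphism
problem ListHOMP($H$). Suitable targets give vertex cover, odd cycle
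transversal \cite{RSV} and vertex multiway cut with a fixed number of
terminals \cite{Marx}.

Feder, Hell and Huang \cite{FHH} showed that ListHOMP($H$) is polynomial
time solvable for bi-arc graphs $H$ and NP-complete for all other graphs.
Our main result, Theorem \ref{main}, says that this is the only obstacle.
For every bi-arc graph $H$, pMinHOMP($H$) has a randomized algorithm with
one-sided error and running time $F(k)n^c$, where $n$ is the size of the
input and $F$ and $c$ depend only on $H$.

MinHOMP($H$) originates in \cite{GRYT}, and its classical complexity is
now understood for graphs \cite{GHRY}, for digraphs \cite{HR} and for
general constraint languages \cite{Tak,KZ}. Among connected graphs, the
polynomial cases are only the reflexive proper interval graphs and the
loopless proper interval bigraphs. Much of the later work concerns
approximation \cite{HMNR,DHL,KoZ,Apx}. By \cite{Apx}, assuming
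P$\,\ne\,$NP and the Unique Games Conjecture, a connected target with a
loop admits a constant factor approximation only if it has a min
ordering. Thus our algorithm also covers targets for which no constant
factor approximation is expected.

The closest earlier work is on vertex deletion. Chitnis, Egri and Marx
\cite{CEM} conjectured that list $H$-coloring by deleting $k$ vertices is
fixed-parameter tractable for every loopless bi-arc graph $H$. They
showed this to be equivalent to the tractability of a problem called
Chain SAT, which Kim, Kratsch, Pilipczuk and Wahlstr\"om \cite{KKPW1}
established by directed flow-augmentation. The same authors then
classified the Boolean minimum constraint satisfaction problems
\cite{KKPW3}. We use both of these papers. When $H$ has a representation
with a certain symmetry, pMinHOMP($H$) translates directly into one of
the tractable Boolean problems (Lemma \ref{base}). A bi-arc graph with
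both looped and loopless vertices need not have this symmetry, and most
of our work goes into this case.

The proof describes $H$ by a two-dimensional poset and uses induction on
the modular decomposition of that poset. A color then consists of a
module and an element of the module, and the two choices share one
budget. The main step (Lemma \ref{sample}) makes the second choice in
advance, at random, without losing all solutions. Besides the results
quoted in Section \ref{prelim}, we use color coding \cite{AYZ} and the
idea of guessing the colors on a known solution, which comes from
iterative compression \cite{RSV}. Lemma \ref{sample} is close in spirit
to the important balanced subgraphs of \cite{DJOOW}.

\section{Additional Terminology and Notation}

The {\em bipartite representation} $BG(H)$ has two vertices $x_1,x_2$ for
each $x\in V(H)$, and $x_1y_2$ is an edge whenever $xy$ is an edge (or
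arc) of $H$. Fix two points on a circle, the north and the south pole. A
graph $H$ w.p.l.\ is a {\em bi-arc graph} if each vertex can be given a
northern arc and a southern arc, each containing its own pole but not the
other, so that for all vertices $x,y$, possibly equal, $xy$ is an edge
exactly when the northern arc of $x$ misses the southern arc of $y$.

For a set $U$ of vertices, $N(U)$ is the set of vertices outside $U$ with
a neighbor in $U$, and $N[U]=U\cup N(U)$. The components of $U$ are those
of the subgraph it induces. We assume that input graphs are loopless,
since a loop at $v$ merely forbids the loopless colors at $v$. A {\em
solution} is a homomorphism of cost at most $k$.

The target is always fixed. A number is {\em bounded} if it is at most a
computable function of $k$. {\em FPT time} is a bounded number times a
polynomial in the size of the input. A probability is {\em good} if its
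reciprocal is bounded. We say that pMinHOMP($H$) is {\em randomized FPT}
if some algorithm runs in FPT time, outputs only solutions, and outputs
one with good probability whenever one exists. By repetition, the failure
probability can be made exponentially small. We therefore treat such
algorithms as error-free when they are used as subroutines. To {\em
guess} means to choose uniformly from a bounded number of possibilities.

All posets are finite. A {\em realizer} of a poset $P$ is a pair
$\le_1,\le_2$ of linear orders such that $x\le y$ if and only if
$x\le_1y$ and $x\le_2y$. We call $P$ {\em polar} if it has a realizer and
is equipped with an order-reversing involution $x\mapsto x^\perp$. A
realizer is {\em symmetric} if there is a permutation $\pi$ of $\{1,2\}$
such that $x\le_iy$ if and only if $y^\perp\le_{\pi(i)}x^\perp$. Not
every polar poset has a symmetric realizer; an example is an antichain of
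four elements in which $\perp$ exchanges two elements and fixes the other
two.

Let $P^+$ be obtained from a polar poset $P$ by adding a new least
element $0$ and a new greatest element $1=0^\perp$. A symmetric realizer
of $P$ extends to one of $P^+$. The graph $H(P)$ has vertex set $P^+$,
and $xy$ is an edge if $x\le y^\perp$. This relation is symmetric, and
$0$ is adjacent to all vertices. A homomorphism to $H(P)$ remains a
homomorphism when colors are replaced by smaller ones.

A nonempty set $M\subseteq P$ is a {\em module} if every element outside
$M$ is above all of $M$, below all of $M$, or incomparable with all of
$M$. The parts of a partition into modules form the {\em quotient} poset.

\section{Preliminary Results}\label{prelim}

We first state three known theorems.

\begin{theorem}\label{fhh}{\rm\cite{FHH}}
A graph $H$ w.p.l.\ is a bi-arc graph if and only if $BG(H)$ is the
complement of a circular arc graph. If $H$ is not a bi-arc graph, then
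ListHOMP($H$) is NP-complete.
\end{theorem}

The {\em Gaifman graph} of a Boolean relation has the coordinates as its
vertices, two coordinates being adjacent if the projection of the
relation onto them is not all of $\{0,1\}^2$.

\begin{theorem}\label{boolean}{\rm\cite{KKPW3}}
Let $\Gamma$ be a finite set of Boolean relations, each of which is
defined by a 2-CNF formula and has a Gaifman graph with no induced
$2K_2$. Then the problem of finding an assignment that violates at most
$k$ members of a given list of $\Gamma$-constraints is randomized FPT.
\end{theorem}

The next theorem is the part of directed flow-augmentation that we need.
In the language of \cite{KKPW1}, $Z$ is a star cut, the arcs in (b) form
its core, and the paths are a witnessing flow.

\begin{theorem}\label{flow}{\rm\cite{KKPW1}}
There is a randomized polynomial time algorithm that, given a digraph
$\Delta$ (parallel arcs allowed), vertices $s,t$ and an integer $q$, adds
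some arcs to $\Delta$ and outputs a family of directed $s$--$t$ paths in
the enlarged digraph, with the following property. Let $Z$ be a set of at
most $q$ arcs of $\Delta$ and let $R$ be the set of vertices reachable
from $s$ in $\Delta-Z$. Suppose that $t\notin R$ and that every arc of
$Z$ leaves $R$. Then, with probability $2^{-O(q^4\log q)}$, there are at
most $q$ paths and

(a) no path returns to $R$ after leaving it;

(b) every arc of $Z$ from whose head $t$ is reachable in $\Delta-Z$ lies
on one of the paths.
\end{theorem}

Now we pass from graphs to posets. The poset in the next proof is the
concept lattice of $BG(H)$, and the bound on its dimension is a standard
argument, see \cite{GW}.

\begin{lemma}\label{poset}
For every bi-arc graph $H$ there are a polar poset $P$ and a mapping
$x\mapsto\hat x$ of $V(H)$ to $P$ such that $xy\in E(H)$ if and only if
$\hat x\le\hat y^\perp$.
\end{lemma}
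\pf Measure position along each of the two sides of the circle from north
to south. Let $n_i(x)$ and $s_i(x)$ be the ends of the northern and
southern arcs of $x$ on side $i$. Then $xy\in E(H)$ if and only if
$n_i(x)<s_i(y)$ for $i=1,2$.

For $A\subseteq V(H)$, let $A^\perp$ be the set of vertices adjacent to
all of $A$. Let $P$ consist of all sets $A^\perp$, ordered by inclusion.
As $A^{\perp\perp\perp}=A^\perp$, the operation $\perp$ is an
order-reversing involution of $P$. Put $\hat x=\{x\}^{\perp\perp}$. Then
$\hat x\subseteq\hat y^\perp=\{y\}^\perp$ if and only if $xy\in E(H)$.

For $A\in P$ let $m_i(A)=\max\{n_i(x):x\in A\}$, where
$\max\emptyset=-\infty$. Since $A=B^\perp$ for some $B$, we have
$A=\{x:\ n_1(x)\le m_1(A),\ n_2(x)\le m_2(A)\}$. Hence $A\subseteq A'$ if
and only if $m_i(A)\le m_i(A')$ for $i=1,2$. The two lexicographic orders
of these pairs form a realizer. \qed

\begin{lemma}\label{decomp}
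Let $P$ be a polar poset with no symmetric realizer. Then $P$ has a
partition into modules, permuted by $\perp$, such that the quotient has a
symmetric realizer and $M\cup M^\perp\ne P$ for every part $M$.
\end{lemma}
\pf Clearly $|P|\ge2$. We use Gallai's decomposition \cite{Gallai,Kelly}.
If the comparability graph of $P$ is disconnected, its components are
modules and the quotient is an antichain. If the incomparability graph is
disconnected, its components are modules and the quotient is a chain.
Otherwise the maximal proper modules partition $P$, and the
incomparability graph of the quotient has at most one transitive
orientation up to reversal. In each case $\perp$ permutes the parts.

Suppose that $M\cup M^\perp=P$ for a part $M$. Then $M\ne M^\perp$, and
we may assume that $M$ is not above $M^\perp$. Take a realizer of $M$ and
order $M^\perp$ by setting $x^\perp\le_iy^\perp$ when $y\le_ix$. Put $M$
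before $M^\perp$ in $\le_1$. In $\le_2$, put $M$ before $M^\perp$ if $M$
is below $M^\perp$, and after it otherwise. This is a symmetric realizer
of $P$, a contradiction.

If the quotient is a chain, two copies of the chain form a symmetric
realizer. If it is an antichain, merge each part $M$ with $M^\perp$. Now
$\perp$ fixes every part, no part is $P$, and any linear order of the
parts together with its reverse is a symmetric realizer. In the third
case the quotient has a realizer, being isomorphic to a subposet of $P$.
A realizer is determined by the transitive orientation that $\le_1$
induces on the incomparability graph, so it is unique up to exchanging
$\le_1$ and $\le_2$. Applying $\perp$ and reversing both orders gives a
realizer again. Hence the realizer is symmetric. \qed

Suppose that $P$ has a symmetric realizer and let $G$ be a graph. We
introduce Boolean variables $\la v,i,x\ra$ for $v\in V(G)$, $i=1,2$ and
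$x\in P^+$. The assignment that {\em encodes} a mapping $h:V(G)\to P^+$
makes $\la v,i,x\ra$ true exactly when $x\le_ih(v)$. Under an arbitrary
assignment, $x$ is {\em available} at $v$ if $\la v,1,x\ra$ and
$\la v,2,x\ra$ are both true. The {\em basic clauses} are
\[
\la v,i,y\ra\to\la v,i,x\ra\quad(x<_iy),\qquad
\neg\la u,i,x\ra\vee\neg\la v,\pi(i),y\ra\quad(uv\in E(G),\ y^\perp<_ix).
\]
The encoding of a homomorphism $h$ to $H(P)$ satisfies them, because
$x\le_ih(u)$ and $y\le_{\pi(i)}h(v)$ give
$x\le_ih(u)\le_ih(v)^\perp\le_iy^\perp$. Conversely, if the basic clauses
hold, then any choice of available colors is a homomorphism to $H(P)$.

Let $L\subseteq P^+$ be nonempty, with minimal elements
$x_1<_1\dots<_1x_m$. Then $x_m<_2\dots<_2x_1$. Write
$a_j=\la v,1,x_j\ra$ and $b_j=\la v,2,x_j\ra$. The {\em list clauses} for
$L$ at $v$ are
\begin{equation}\label{list}
a_1,\qquad b_m,\qquad a_{j+1}\vee b_j\quad(1\le j<m).
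\end{equation}
Given the basic clauses, they hold if and only if some member of $L$ is
available at $v$. Indeed, if they hold and $j$ is the largest index with
$a_j$ true, then $x_j$ is available; the converse is immediate.

\begin{lemma}\label{base}
If a polar poset $P$ has a symmetric realizer, then pMinHOMP($H(P)$) is
randomized FPT.
\end{lemma}
\pf Let $R_m$ be the relation defined by (\ref{list}) and the clauses
$a_{j+1}\to a_j$. In its Gaifman graph, $a_1,\dots,a_m,b_m$ form a clique
and $b_1,\dots,b_{m-1}$ form an independent set. So there is no induced
$2K_2$.

Take $k+1$ copies of every basic clause. For each vertex $v$ and each
$j=1,\dots,k+1$, add the constraint $R_m$ that corresponds to the set
$\{x:c_x(v)<j\}$; if this set is empty, lower the budget by one instead.
When the basic clauses hold, the total charge at $v$ is the least cost of
an available color, truncated at $k+1$. Theorem \ref{boolean} completes
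the proof. \qed

We close the section with a variant of the usual branching on farthest
minimum separators \cite{Marx,CLL}. It is related to the anti-isolation
lemma of \cite{PW}.

\begin{lemma}\label{near}
Given a graph $T$, a set $X\subseteq V(T)$, a vertex $b$ and a bounded
integer $p$, we can compute in FPT time a set $B(b)$ of bounded size such
that every connected set $C\ni b$ with $|N(C)|\le p$ satisfies one of the
following:

(a) $B(b)$ contains $p+1$ vertices of $C\cap X$;

(b) $B(b)$ contains $C\cap X$, and it contains a set $S$ of at most $p$
vertices outside $C$ that meets every path from $C$ to $X\setminus C$.
\end{lemma}
\pf We branch on sets $W$, starting with $\{b\}$ and stopping when
$|W\cap X|>p$. Let $\nu(W)$ be the maximum number of paths from $W$ to
$X\setminus W$ that are disjoint outside $W$.

If $\nu(W)>p$, take $p+1$ such paths and branch by adding the last vertex
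of one of them to $W$. Otherwise fix $\nu(W)$ such paths, each meeting
$W$ only in its first vertex. By Menger's theorem, a smallest set outside
$W$ that meets all paths from $W$ to $X\setminus W$ consists of one
vertex of each fixed path. It is well known that one such set $S$ is
farthest from $W$ on all the fixed paths simultaneously. Branch by adding
a vertex $y\in S$ to $W$. If $y\notin X$, then $\nu(W\cup\{y\})>\nu(W)$,
because no smallest separator for $W$ meets the part of the fixed path
that follows $y$. Thus every step increases $|W\cap X|$ or increases a
value $\nu(W)\le p$, and the search tree has bounded size. Let $B(b)$ be
the union of all the sets $W$ and $S$ that occur.

Follow a branch with $W\subseteq C$ for as long as possible. If
$\nu(W)>p$, one of the $p+1$ paths misses $N(C)$ and so ends in $C$.
Hence we either reach (a) or reach a set $S$ disjoint from $C$. In the
latter case $C\cap X\subseteq W$ and (b) holds, as $C$ is connected. \qed

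\section{Regular Sets}\label{regsec}

In this section $T$ is a graph with costs for a fixed target, and we call
its vertices {\em nodes}. For $U\subseteq V(T)$, let $\opt(U)$ be the
least cost of a homomorphism of $T[U]$ to the target. We assume that
in FPT time we can decide whether $\opt(U)\le k$ and, if so, find an
optimal homomorphism. We are also given a bounded number $\lambda$ of
disjoint linearly ordered sets of nodes, called {\em chains}.

A set $U$ is {\em regular} if every node of $N(U)$ lies in a chain and is
the largest node of that chain in $N[U]$. In particular,
$|N(U)|\le\lambda$. Starting from a set $W$, repeatedly add a neighboring
node that violates this condition. The resulting set $\cl(W)$ is regular,
each of its components meets $W$, and it is contained in every regular
set that contains $W$.

\begin{lemma}\label{sample}
Suppose that we are given a set $X$ of nodes such that
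$\opt(V(T)\setminus X)=0$ and $\opt(\{x\})\ge1$ for all $x\in X$. In FPT
time we can choose a random set $D$ of nodes and a homomorphism $\gamma$
of $T[D]$ such that the following holds for every regular set $A$ with
$\opt(A)\le k$. With good probability, $A\subseteq D$ and the cost of
$\gamma$ on $A$ is $\opt(A)$.
\end{lemma}

The proof uses the following {\em growth procedure}, which starts from a
set $W_1$. Round $i$ begins by computing $\cl(W_i)$. If
$\opt(\cl(W_i))>k$, the procedure returns $\emptyset$. Otherwise put
$U=\cl(W_i)$ and, as long as some $z\in N(U)$ satisfies
$\opt(\cl(U\cup\{z\}))=\opt(U)$, replace $U$ by $\cl(U\cup\{z\})$. Let
$U_i$ be the final set. Now guess whether to return $U_i$ or to choose a
node $w_i\in N(U_i)$ and continue with $W_{i+1}=W_i\cup\{w_i\}$. Note
that $U_i$ is regular, $\opt(U_i)=\opt(\cl(W_i))$, and every component of
$U_i$ meets $W_i$.

\begin{lemma}\label{rounds}
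There is a bounded number $\rho$ such that the growth procedure always
produces fewer than $\rho$ sets $U_i$.
\end{lemma}
\pf Let $\gamma_i$ be an optimal homomorphism of $T[U_i]$. For distinct
rounds $a,b$, let $r(a,b)$ record the cost of $\gamma_b$, its cost on
$U_a\cap U_b$, and, for each chain, which of the following holds for the
node of $N(U_a)$ in that chain: it does not exist, it lies outside
$N[U_b]$, it lies in $N(U_b)$, or it lies in $U_b$. In the last case we
also record its color under $\gamma_b$. The number of possible records is
bounded. By Ramsey's theorem there is a bounded $\rho$ such that among
any $\rho$ rounds we can find $a<b<c$ with
\[
r(a,b)=r(a,c)=r(b,c),\qquad r(b,a)=r(c,a)=r(c,b).
\]
We show that this is impossible. The three homomorphisms have the same
cost $j$, and
\begin{align}
N(U_a)\cap U_b&=N(U_a)\cap U_c,&&\text{with $\gamma_b=\gamma_c$ on this set,}\label{e1}\\
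N(U_c)\cap U_b&=N(U_c)\cap U_a,&&\text{with $\gamma_b=\gamma_a$ on this set.}\label{e2}
\end{align}
When a chain is fixed, we write $z_i$ for its node in $N(U_i)$.

\medskip
\noindent{\bf Claim 1:} $U_a\cap U_c\subseteq U_b\subseteq U_a\cup U_c$.

By (\ref{e1}) and (\ref{e2}), $U_b$ misses $N(U_a\cup U_c)$. Every
component of $U_b$ meets $W_b\subseteq U_c$, and the second inclusion
follows. Next, no node $z_b$ lies in $U_a\cap U_c$. Otherwise
$r(b,a)=r(c,b)$ would give $z_c\in U_b$, and regularity would give both
$z_b<z_c$ and $z_c<z_b$. So the set $J=(U_a\cap U_c)\setminus U_b$ has no
neighbor in $U_b$. By (\ref{e2}) it has no neighbor in
$U_a\setminus U_c$ either. Thus $J$ is a union of components of $U_a$.
Each of these meets $W_a\subseteq U_b$, so $J=\emptyset$.

\medskip
\noindent{\bf Claim 2:} $U_a\cup U_c$ is regular.

Consider a node of $N(U_a\cup U_c)$ of the form $z_a$; the argument for
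$z_c$ is symmetric. Since $z_a\notin U_c$ and $r(a,c)=r(b,c)$, the node
$z_b$ exists and $z_b\notin U_c$. By Claim 1, $z_b\in N(U_c)$ or
$z_b\in N[U_a]$. In the first case $z_a\in N(U_c)$, so $z_c=z_a$. In the
second case $r(b,a)=r(c,a)$ gives $z_c\in N[U_a]$, so $z_c\le z_a$. In
both cases $z_a$ is the largest node of its chain in
$N[U_a]\cup N[U_c]$.

\medskip
\noindent{\bf Claim 3:} $\opt(U_a\cup U_c)\le j$.

Use $\gamma_a$ on $U_a\setminus U_c$, $\gamma_b$ on $U_a\cap U_c$ and
$\gamma_c$ on $U_c\setminus U_a$. If an edge joins two of these three
parts, then by (\ref{e1}), (\ref{e2}) and Claim 1 both its ends lie in
$U_b$ and are colored as in $\gamma_b$. So we have a homomorphism. By the
equalities of records, the three parts cost as much as $\gamma_b$ costs
on $U_b\setminus U_c$, $U_a\cap U_c$ and $U_b\setminus U_a$,
respectively. These sets partition $U_b$ by Claim 1, so the total is $j$.

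\medskip
Since $w_a\in W_c\subseteq U_c$, Claim 2 gives
$\cl(U_a\cup\{w_a\})\subseteq U_a\cup U_c$. By Claim 3, the node $w_a$
could have been added to $U_a$ in round $a$, a contradiction. \qed

\noindent{\bf Proof of Lemma \ref{sample}:} Compute the sets $B(b)$ of
Lemma \ref{near} with $p=2\rho(\lambda+k)$. Choose $X'\subseteq X$
uniformly at random. Join $x,x'\in X'$ if $x\in B(x')$ and $x'\in B(x)$,
and call the components of the resulting graph {\em clusters}. For each
cluster $K$, run the growth procedure independently with $W_1=K$, and let
$U_K$ be the set returned. Obtain $D$ from $V(T)$ by deleting all the
sets $N(U_K)$ and all nodes of $X$ that lie in no $U_K$. A component of
$D$ either misses $X$, and then has optimum $0$, or lies in some $U_K$,
and then has optimum at most $k$. Let $\gamma$ be optimal on each
component.

Let $\widehat U_K$ be the union of the sets $U_i$ produced for $K$. Each
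of its components meets $K$, has at most $\rho\lambda$ neighbors and
contains at most $\rho k$ nodes of $X$. The sets $\widehat U_K$ are
pairwise disjoint. Indeed, if components of $\widehat U_K$ and
$\widehat U_{K'}$ met, their union would satisfy Lemma \ref{near}(b) for
each of its nodes $b$, and a node of $K$ would be joined to a node of
$K'$.

Now fix $A$. We have $|A\cap X|\le k$ and $|N(A)|\le\lambda$. So, with
good probability, $X'$ contains $A\cap X$ and misses $B(b)\setminus A$
for every $b\in(A\cap X)\cup N(A)$. Assume this. Then every cluster is
contained in $A$ or disjoint from $A$.

If $K\cap A=\emptyset$, then $N[\widehat U_K]$ misses $A$. Otherwise some
component of $\widehat U_K$ would contain both a node $x\in K$ and a node
$b\in N(A)$, and we would have $x\in B(b)\setminus A$.

There are at most $k$ clusters $K\subseteq A$. By Lemma \ref{rounds},
with good probability the procedure for each of them chooses $w_i\in A$
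whenever $N(U_i)$ meets $A$, and returns $U_i$ otherwise. Assume this
too. Then $\cl(W_i)\subseteq A$ in every round, so the procedure never
finds $\opt(\cl(W_i))>k$. It ends with $K\subseteq U_K$,
$N(U_K)\cap A=\emptyset$ and $\opt(U_K)=\opt(U_K\cap A)$.

Consequently $A\subseteq D$. A component of $D$ that meets $A$ and has
positive optimum lies in $U_K$ for some $K\subseteq A$. Since the sets
$U_K$ are disjoint, the cost of $\gamma$ on $A$ is at most
\[
\sum_{K\subseteq A}\opt(U_K)=\sum_{K\subseteq A}\opt(U_K\cap A)\le\opt(A).
\]
The reverse inequality is trivial. \qed

\section{Graphs with Possible Loops}

The main result of the paper is the following.

\begin{theorem}\label{main}
Let $H$ be an undirected graph w.p.l. If $BG(H)$ is the complement of a
circular arc graph, then pMinHOMP($H$) is randomized FPT. Otherwise, it
is NP-complete to decide whether there is a homomorphism of cost $0$.
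\end{theorem}

We derive it from a statement about posets.

\begin{theorem}\label{polar}
For every polar poset $P$, pMinHOMP($H(P)$) is randomized FPT.
\end{theorem}

The proof is by induction on $|P|$. By Lemma \ref{base} we may assume
that $P$ has no symmetric realizer. Until the proof is complete, we fix
$P$, a partition given by Lemma \ref{decomp} and its quotient $Q$, and we
put $d=|P^+|$. The parts, together with $\{0\}$ and $\{1\}$, are called
{\em classes}; they are the vertices of $H(Q)$. The class of $x$ is
denoted by $\bar x$, and we use the same notation for sets and mappings.
If $h$ is a homomorphism to $H(P)$, then $\bar h$ is a homomorphism to
$H(Q)$.

Let $L_v$ be the set of colors of cost $0$ at $v$. An instance is {\em
simple} if, for every $v$, the set $L_v$ is an antichain, at most one
other color $w_v$ has finite cost at $v$, and $w_v$ is above no member of
$L_v$. To {\em simplify} an instance, guess at each vertex which color of
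positive cost to keep, and then forbid every color that is strictly above
a member of $L_v$. This creates no new solutions. If there was a
solution, then there still is one with probability at least $d^{-k}$.

With a simple instance we associate a graph $T$. Its nodes are the pairs
$(v,M)$ such that the class $M$ contains a color of finite cost at $v$.
The node is {\em ordinary} if $M\in\bar L_v$ and {\em special} otherwise.
Nodes $(u,M)$ and $(v,M^\perp)$ are adjacent if $uv\in E(G)$ and
$M\subseteq P$. At the node $(v,M)$, the colors in $M$ have the same
costs as at $v$. If $\bar w_v<M$, the color $0$ is also allowed, at the
cost of $w_v$. All other colors have infinite cost. Let $T_0$ be the
subgraph of $T$ induced by the ordinary nodes.

A component of $T$ with more than one node is an instance of
pMinHOMP($H(M\cup M^\perp)$) for some part $M$. By the induction
hypothesis, $T$ therefore satisfies the assumption on $\opt$ made in
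Section \ref{regsec}.

A {\em pattern} is a homomorphism $f$ of $G$ to $H(Q)$ such that
$A(f)=\{(v,f(v)):v\in V(G)\}$ consists of nodes. If $h$ is a solution,
then $\bar h$ is a pattern.

\begin{lemma}\label{pattern}
Let $f$ be a pattern of a simple instance.

(a) A homomorphism $\gamma$ of $T[A(f)]$ of finite cost yields a
homomorphism of $G$ to $H(P)$ of the same cost.

(b) If $(v,M)\in N(A(f))$, then $f(v)<M$, the node $(v,f(v))$ is special
and $(v,M)$ is ordinary.
\end{lemma}
\pf (a) Let $h(v)=\gamma(v,f(v))$ if this color lies in $f(v)$, and let
$h(v)=w_v$ otherwise. In the second case $\bar h(v)<f(v)$. For an edge
$uv$ we have
$\bar h(u)\le f(u)\le f(v)^\perp\le\bar h(v)^\perp$. If one of the
inequalities is strict, then $h(u)<h(v)^\perp$, since classes are
modules. Otherwise, either $\{h(u),h(v)\}=\{0,1\}$, or $h(u)$ and $h(v)$
are the colors that $\gamma$ gives to two adjacent nodes.

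(b) Some neighbor $u$ of $v$ has $f(u)=M^\perp$. So $f(v)\le M$, and
$f(v)\ne M$. As the instance is simple, the class of an ordinary node at
$v$ is not below the class of another node at $v$, and there is at most
one special node at $v$. \qed

Call a set $U$ of nodes {\em free} if $\opt(U)=0$. It may take
arbitrarily many deletions to make $T_0$ free. The next lemma chooses the
deleted nodes so that any one solution uses only a few of them.

\begin{lemma}\label{defect}
Given a simple instance and a bounded integer $p$, we can find in FPT
time a set $X$ such that $T_0-X$ is free and, for every set $Y$ of at
most $p$ nodes, the free components of $T_0-Y$ contain at most
$2^pp(p+1)$ nodes of $X$ in total.
\end{lemma}
\pf Start with $X=V(T_0)$. For each node $b$, compute $B(b)$ by applying
Lemma \ref{near} to $T_0$, $X$ and $p$. For each $W\subseteq B(b)$, try
the following two operations.

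(i) If $W\subseteq X$, $|W|=p+1$, and $T_0-(X\setminus W)$ can be made
free by deleting a set $S$ of at most $p$ nodes, then replace $X$ by
$(X\setminus W)\cup S$.

(ii) If the union $U$ of the free components of $T_0-W$ contains more
than $|W|$ nodes of $X$, then replace $X$ by $(X\setminus U)\cup W$.

The set $S$ in (i) is found by the induction hypothesis: keep only the
colors of cost $0$, and represent deletion by the color $0$ at cost $1$.
Both operations keep $T_0-X$ free and decrease $|X|$. Repeat, recomputing
the sets $B(b)$, until neither applies.

Let $C$ be a free component of $T_0-Y$ and let $b\in C$. If $B(b)$
contained $p+1$ nodes of $C\cap X$, then (i) would apply with $S=N(C)$.
Hence Lemma \ref{near}(b) holds for $C$, with some set $S$, and
$|C\cap X|\le p$.

Suppose that $C$ and $p+1$ other free components all meet $X$ and all
have the same neighborhood $W\subseteq Y$. One of the other components
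misses $S$. Every $y\in W$ lies on a path from $C$ to $X\setminus C$ that
uses only $C$, $y$ and that component. So $W\subseteq S\subseteq B(b)$,
and (ii) applies, a contradiction. Thus at most $2^p(p+1)$ free
components meet $X$. \qed

A simple instance is {\em prepared} if $T_0$ is free and we know a
homomorphism $g$ of $G$ to $H(Q)$ such that $g(v)\in\bar L_v$ whenever
$L_v\ne\emptyset$.

\begin{lemma}\label{prepare}
There is a randomized FPT time algorithm that, given an instance, either
gives up or outputs a prepared instance with a bounded parameter, all of
whose solutions are solutions of the given instance. If the given
instance has a solution, then with good probability the algorithm outputs
an instance that has a solution.
\end{lemma}
\pf Simplify the instance and apply Lemma \ref{defect} with $p=dk$. Put
$\kappa=2^pp(p+1)$. Let $h$ be a solution, and let $Y$ consist of the
ordinary nodes at the vertices where $h$ has positive cost. By Lemma
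\ref{pattern}(b), the nodes of $A(\bar h)$ at the remaining vertices form
a union of components of $T_0-Y$, and $h$ shows that these components are
free. So at most $\kappa$ of these nodes lie in $X$.

Multiply all costs by $\kappa+1$. For each $(v,M)\in X$, raise the cost
at $v$ of the colors in $L_v\cap M$ to $1$. Replace $k$ by
$(\kappa+1)k+\kappa$. Then $h$ remains a solution and no new solutions
arise. Simplify again. The ordinary nodes are now those of the former
graph $T_0-X$, with the same colors of cost $0$, so they form a free set.

Give each class at $v$ the least cost of its members, and use Lemma
\ref{base} to find a homomorphism $g$ to $H(Q)$ within the current
budget. If there is none, give up. The number of vertices $v$ with
$g(v)\notin\bar L_v$ is bounded. For each of them, guess its color in a
solution, forbid all other colors, and add $1$ both to the cost of the
guessed color and to the budget. These vertices now have $L_v=\emptyset$,
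and the instance is prepared. \qed

It remains to find the chains.

\begin{lemma}\label{chains}
Given a prepared instance that has a solution, we can choose in FPT time
at most $dk$ random disjoint chains in $T$ such that, with good
probability, there is a pattern $f$ for which $A(f)$ is regular and
$\opt(A(f))\le k$.
\end{lemma}
\pf We use the Boolean variables of Section \ref{prelim} for the poset
$Q$. The {\em hard} clauses are the basic clauses and, for each $v$, the
list clauses for the set of classes of all nodes at $v$. If
$L_v\ne\emptyset$, the {\em soft} clauses of $v$ are the list clauses for
$\bar L_v$. Let $\alpha$ be the assignment that encodes $g$. It satisfies
all clauses with two literals, since a vertex with $L_v=\emptyset$ has
only one node and so has only unit list clauses.

Let $\Delta$ be the digraph whose vertices are the literals and two
further vertices $s,t$. A clause $\ell\vee\ell'$ contributes the arcs
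$\neg\ell\to\ell'$ and $\neg\ell'\to\ell$. A unit clause $\ell$
contributes the arcs $s\to\ell$ and $\neg\ell\to t$. Parallel arcs are
kept. With the convention $\neg s=t$, every path has a {\em mirror
image}, which comes from the same clauses.

Delete the arcs of some clauses, and let $R$ be the set of vertices that
are still reachable from $s$. If $t\in R$, the remaining clauses are
unsatisfiable. If $t\notin R$, then mirror images show that $R$ does not
contain a literal and its negation. In that case the remaining clauses
are satisfied by the {\em canonical assignment}, which makes the literals
in $R$ true and agrees with $\alpha$ on the other variables.

\medskip
\noindent{\bf Step 1: The pattern.} Fix a solution $h$. The clauses
become satisfiable if we delete the soft clauses of all vertices $v$ with
$L_v\ne\emptyset$ and $\bar h(v)\notin\bar L_v$. Let $Y$ be a minimal
subset of these vertices with the same property; then $|Y|\le k$. From
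now on, $R$ and the canonical assignment refer to the deletion of the
soft clauses of $Y$.

If $v\in Y$, then no member of $\bar L_v$ is available at $v$, by
minimality. So $\bar w_v$ is available when $v\in Y$ or $L_v=\emptyset$,
and for these vertices we put $f(v)=\bar w_v$. For any other $v$, write
$\bar L_v$ as $x_1<_1\dots<_1x_m$. The available members form a nonempty
interval of this sequence. Let $f(v)$ be the member of the interval that
is closest to $g(v)$. Then $f$ is a pattern.

\medskip
\noindent{\bf Step 2: The cost.} Let $\gamma_0$ be a homomorphism of
$T_0$ of cost $0$. Give the node $(v,f(v))$ the color
\[
h(v)\ \text{ if }\bar h(v)=f(v),\qquad
0\ \text{ if }\bar h(v)<f(v),\qquad
\gamma_0(v,f(v))\ \text{ otherwise.}
\]
Special nodes of $A(f)$ fall under the first case, so this is well
defined. In the second case $h(v)=w_v$, and the color $0$ costs as much
as $w_v$. So the total cost is at most $k$. If one of two adjacent nodes
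falls under the first case, then the other falls under the first or
second case, because $\bar h$ is a homomorphism. It follows that the
coloring is a homomorphism, and $\opt(A(f))\le k$.

\medskip
\noindent{\bf Step 3: An arc for each vertex of $Y$.} Let $Z$ be the set
of arcs of $\Delta$ that leave $R$. They are soft arcs of vertices of
$Y$, so $|Z|\le q=2(d+1)k$, and $Z$ satisfies the hypothesis of Theorem
\ref{flow}. Call a soft arc {\em suitable} if it comes from a unit clause
or its tail is false under $\alpha$. We claim that every $y\in Y$ has a
suitable arc $e_y\in Z$ from whose head $t$ is reachable in $\Delta-Z$.

By minimality, there is an $s$--$t$ path that uses no soft arcs of
$Y\setminus\{y\}$. Its last arc leaving $R$ is a soft arc of $y$, and we
are done if this arc is suitable. Otherwise its tail $\ell\in R$ is true
under $\alpha$, and so are all later literals on the path. The mirror
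image of the part from $\ell$ to $t$ runs from $s$ to $\neg\ell\notin R$
through literals that are false under $\alpha$. Its last arc leaving $R$
is a suitable arc of $y$, and from the head of this arc we reach
$\neg\ell$ in $\Delta-Z$. Since $\ell\in R$, a mirror image also leads
from $\neg\ell$ to $t$ without soft arcs of $Y$. This proves the claim.

\medskip
\noindent{\bf Step 4: The chains.} Run the algorithm of Theorem
\ref{flow} on $\Delta,s,t,q$, and partition $V(G)$ at random into $k$
groups. For each group, guess one of the first $q$ paths returned (if
there are any), an antichain $L$ of classes, and one of the $2(|L|+1)$
arcs given by the list clauses for $L$. A vertex $v$ of the group is a
{\em candidate} if $\bar L_v=L$ and the guessed soft arc at $v$ is
suitable and lies on the guessed path. The path orders the candidates. If
the arc comes from a unit clause, there is at most one candidate. For
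each $M\in L$, form a chain from the nodes $(v,M)$ of the candidates. Use
the order of the path if the tail of the guessed arc is true in the
encoding of the class $M$, and the reverse order otherwise.

With good probability, the conclusion of Theorem \ref{flow} holds for
$Z$, the vertices of $Y$ lie in distinct groups, and the guesses for the
group of each $y\in Y$ describe $\bar L_y$, the arc $e_y$ and a path
through $e_y$. Assume this. Let $v\ne y$ be another candidate in the
group of $y$, and let $\ell$ be the tail of its arc. By Theorem
\ref{flow}(a), $v$ precedes $y$ on the path if and only if $\ell\in R$.
As $\ell$ is false under $\alpha$, this holds if and only if $\ell$ is
true in the canonical assignment.

This in turn holds if and only if $\ell$ is true in the encoding of $f$.
To see this, use the notation of (\ref{list}) and let
$\ell=\neg a_{j+1}$; the case $\ell=\neg b_j$ is symmetric. If $a_{j+1}$
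is false in the canonical assignment, then $f(v)\in\{x_1,\dots,x_j\}$. If
it is true, then some member of $\{x_{j+1},\dots,x_m\}$ is available.
This set contains $g(v)$, because $\ell$ is false under $\alpha$, and so
it contains $f(v)$.

Hence, in the chain of $(y,M)$, all nodes of $A(f)$ are smaller than
$(y,M)$. By Lemma \ref{pattern}(b), every node of $N(A(f))$ has the form
$(y,M)$ with $y\in Y$ and $M\in\bar L_y$, and no chain contains two such
nodes. So $A(f)$ is regular. \qed

We can now prove both theorems.

\medskip
\noindent{\bf Proof of Theorem \ref{polar}:} By Lemma \ref{prepare} we
may assume that the instance is prepared. Choose chains by Lemma
\ref{chains}. Apply Lemma \ref{sample} with $X$ the set of special nodes;
this is possible since $T_0$ is free and no special node is. We obtain a
set $D$ and a homomorphism $\gamma$ of $T[D]$.

Define an instance of pMinHOMP($H(Q)$) on $G$ as follows. If
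$(v,M)\in D$, the cost of $M$ at $v$ is the cost of $\gamma$ at $(v,M)$.
All other costs are infinite. If the prepared instance has a solution,
then with good probability the pattern $f$ of Lemma \ref{chains} is a
solution of the new instance. Lemma \ref{base} then finds some solution
$f'$ of the new instance. The restriction of $\gamma$ to $A(f')$ has cost
at most $k$, and Lemma \ref{pattern}(a) turns it into a solution of the
prepared instance. \qed

\noindent{\bf Proof of Theorem \ref{main}:} The second assertion follows
from Theorem \ref{fhh}. For the first, $H$ is a bi-arc graph by the same
theorem, and we take $P$ from Lemma \ref{poset}. Give $z\in P^+$ the cost
$\min\{c_x(v):\hat x=z\}$ at $v$, where $\min\emptyset=\infty$. This is
an equivalent instance of pMinHOMP($H(P)$), and Theorem \ref{polar}
applies. \qed

The two deletion problems below were classified with respect to
polynomial time and treewidth in \cite{EFMR}. For loopless $H$, the
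vertex version of the next statement is the conjecture of \cite{CEM} that
was settled in \cite{KKPW1}.

\begin{corollary}
Let $H$ be a bi-arc graph. Given a graph $G$ with lists and a parameter
$k$, the problem of deleting at most $k$ vertices so that the rest has a
list homomorphism to $H$ is randomized FPT. The same holds for deleting
at most $k$ edges.
\end{corollary}
\pf Map the list of each vertex $v$ into the poset $P$ of Lemma
\ref{poset}, and let $L_v$ be the set of minimal elements of the image.
These colors get cost $0$, and colors not mentioned are forbidden. For
vertex deletion, allow the color $0$ everywhere at cost $1$.

For edge deletion, replace each edge $uv$ by a path $u,a,b,v$. Allow
$\{x^\perp:x\in L_u\}$ at $a$ and $L_u$ at $b$, at no cost, and allow $0$
at $b$ at cost $1$. As $L_u$ is an antichain, a homomorphism $h$ of
finite cost has $h(a)=h(u)^\perp$ and $h(b)\in\{h(u),0\}$. So the path
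can be colored at no cost if $h(u)$ and $h(v)$ are adjacent, and it costs
$1$ otherwise. Theorem \ref{polar} applies to both problems. \qed

\section{Concluding Remarks}

We have shown that, for undirected graphs w.p.l., the parameterized
complexity of MinHOMP($H$) can be read off from $BG(H)$. For digraphs the
same criterion fails. This happens already among acyclic multipartite
tournaments w.p.l., the class whose difficulty was stressed in \cite{GK},
and even when the list problem is easy.

\begin{proposition}
Let $H$ be the acyclic 3-partite tournament w.p.l.\ with partite sets
$\{1\}$, $\{2,5\}$, $\{3,4\}$ and arcs $12,13,14,15,22,24,32,35,45,55$.
Then ListHOMP($H$) is polynomial time solvable and $BG(H)$ is the
complement of a circular arc graph, but pMinHOMP($H$) is W[2]-hard.
\end{proposition}
\pf The arc set is closed under taking coordinatewise minima. So
$1,\dots,5$ is a min ordering, which gives the first assertion by
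\cite{GWW} and the second by \cite{HMNR}.

For the last assertion we reduce from the hitting set problem. For each
element, take a vertex that may be colored $3$ at no cost or $1$ at cost
$1$. For each set $\{e_1,\dots,e_m\}$, take a directed path
$z_0z_1\dots z_{m+1}$ and the arcs $e_iz_i$, $1\le i\le m$. Allow only
the color $2$ at $z_0$, only $5$ at $z_{m+1}$ and only $2,4,5$ at the
other vertices of the path, all at no cost. The path must be colored
$2,\dots,2,4,5,\dots,5$, and $z_i$ can take the color $4$ exactly when
$e_i$ is colored $1$. Hence there is a solution if and only if there is a
hitting set of size at most $k$. \qed

We leave open the classification of pMinHOMP($H$) for digraphs, including
reflexive digraphs. Two questions also remain for undirected graphs. Our
algorithm is randomized, and the degree of the polynomial in its running
time grows with the depth of the induction, hence with $H$. It would be
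interesting to have a deterministic algorithm, and to know whether the
degree can be made independent of $H$.

\end{document}
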